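\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\textbf{Deadlines and Ledgers:\\ Requesting Evidence for a Score Needed at a Random Date}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal must keep her information current because she does not know when she will have to act. The information comes from an agent who wants a high score, can test in secret, and can hide results. We study this problem with an exponential decision date, commitment, no transfers, an unbounded score, quadratic loss, and a risk-neutral agent. For every irreducible finite Markov chain, as the agent's testing cost vanishes, the optimum over all mechanisms is approached by a request schedule that depends only on the last report, together with a running correction to the score. For non-explosive linear Gaussian diffusions, random walks, and the symmetric two-state chain, the correction can be paired with one deadline for all results. These mechanisms induce full disclosure and no secret testing at every testing cost. They approach the least worst-case loss of any deterministic mechanism when that cost is unknown and may be arbitrarily small. In one dimension we solve for them explicitly. For random walks, a fixed deadline is worst-case optimal among all mechanisms, including random ones, if and only if the principal's testing cost is at most a threshold.
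\end{abstract}

\section{Introduction}

A donated liver arrives without notice and must be allocated using the data already on file. Transplant authorities therefore require patients to renew their laboratory results at set intervals. Securities regulators and employers have similar rules. In each case the party who supplies the evidence has a stake in the decision. Between required reports he can come forward with good news and keep quiet about bad news.

Espitia and Mu\~noz-Rodr\'iguez (2026), henceforth EM, ask how evidence should be requested from such an agent. Their model has two periods, a binary state, a binary action, a known decision date, and deterministic mechanisms. For a range of testing costs, they find that requests should be biased: favorable reports trigger a new test and unfavorable ones do not. When the decision date is known, however, one test just before it reveals everything that matters. The need for a recurring schedule comes from not knowing that date. EM leave open the problem with long horizons, random arrivals, and richer states and actions.

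This paper takes up those features together. It keeps EM's frictions: tests cost both parties, some results arrive for free, and the principal sees only what the agent reports. The action is now a real number, which we call a score. The agent wants it high, and the principal wants to minimize its squared error.

The solution has two parts. Each report starts a clock, and a test is requested if the clock runs out. Each report also makes an entry in a \emph{ledger}, whose balance is added to the principal's best estimate of the state. The entries make a voluntary report worth exactly as much, in expected score, as staying silent until the next request.

There are four results. First, for every irreducible finite Markov chain and for the standard linear processes, ledger mechanisms approach the optimum over all mechanisms as the agent's testing cost vanishes (Theorem~\ref{t:general}). The comparison class allows arbitrary history dependence, communication, and hidden randomization. Yet the schedule needs to remember only the last report, and the rest of the history matters through one number.

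Second, suppose that the covariance of forecast errors does not depend on the last report. This holds for the continuous-time version of EM's symmetric chain. Then a ledger with a single deadline makes honest behavior the agent's unique best response at \emph{every} positive testing cost. If that cost is unknown and may be arbitrarily small, no deterministic mechanism improves on the worst-case loss of this class (Theorem~\ref{t:robust}). In this sense biased requests are not needed once the score can be adjusted.

Third, in the one-dimensional case of that setting we give the deadline and the ledger explicitly (Theorem~\ref{t:scalar}). Early reports count for less than face value and late reports for more. Agency shortens the deadline. For random walks it multiplies the principal's loss by less than $2.09$.

Fourth, in the same case, surprise requests do not improve the worst case when the deadline is short. For random walks we find the exact threshold in the principal's testing cost above which they do (Theorem~\ref{t:random}).

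We do not derive the exact optimum at a known positive testing cost, and the results do not cover bounded scores.

\subsection{Related literature}

The closest work is EM, from which the question and the evidence technology are taken. They also observe that, when tests are free to the agent, an unrequested final-period report cannot affect the assignment. Our lower bound rests on a dynamic form of that observation. Schaefer (n.d.) describes a model that chooses reporting requirements for liver candidates so as to balance inequity against the burden of updates.

A second branch, descending from Dye (1985), studies equilibrium disclosure about a changing state. It includes Gietzmann, Ostaszewski and Schr\"oder (2020), Kremer, Schreiber and Skrzypacz (2024), and Kolb and Zhou (2026). The receiver in those papers updates her beliefs and does not design the rules. Ben-Porath, Dekel and Lipman (2023) study mechanisms for acquiring evidence about a fixed state. Guo and H\"orner (2020) study allocation without money when the state changes and reports are unverifiable.

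A third branch designs monitoring over time. Varas, Marinovic and Skrzypacz (2020), Ball and Knoepfle (2023), and Cetemen, Kim, Li and Taylor (2026) compare fixed and random reviews that motivate effort. Cetemen and Dilm\'e (2026) design tests of a fixed type that the agent can manipulate. Here the state is exogenous, and the hidden action is the selection of evidence.

Several tools are borrowed. Keeping a sender with state-independent preferences indifferent is central in Margaria and Smolin (2018) and Lipnowski and Ravid (2020). Frankel (2014) obtains worst-case optimality from a mechanism under which all types behave alike. The ledger is a promised utility, and treating hidden actions as changes of measure is standard (Sannikov, 2008). The new step is a duality that decomposes the problem, despite persistent private information, into least-squares problems between consecutive reports.

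\section{Motivating facts}

EM describe the rules for liver candidates in the United States. Priority follows a laboratory score that must be renewed after a week, a month, three months, or a year, depending on its last value. Earlier updates are allowed. In the evidence that EM review, increases in the score are filed quickly and decreases are filed near the deadline. Current practice thus has a schedule indexed by the last report, but takes each report at face value. Our results support the first feature and modify the second.

\section{Model}

\paragraph{Preliminaries.} Time is continuous. A principal ($P$, she) chooses a score $x$ for an agent ($A$, he) at a date $T$ that is exponential with rate $r>0$. The hidden state $\omega_t\in\Omega\subseteq\R^n$ is a time-homogeneous, c\`adl\`ag, strong Markov process, and $\omega_0$ is known. The ideal score is $b\cdot\omega_T$ for a given vector $b$.

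\begin{assumption}[Linear forecasts]\label{a:linear}
There is a matrix $Q$ such that, from every initial state $\omega$, the \emph{surprise} $z_s:=\omega_s-e^{Qs}\omega$ has the following properties.
\begin{enumerate}
\item[(i)] $\E z_s=0$, and $\E[z_t\mid z_s]$ is linear in $z_s$ for $t\le s$.
\item[(ii)] Its covariance $\Sigma_\omega(s)$ is continuous in $s$ and positive definite for $s>0$.
\item[(iii)] $\|e^{Qs}\|$ and $\E\sup_{t\le s}|z_t|^2$ are bounded by a polynomial in $s$.
\end{enumerate}
Moreover, either $\Omega$ is finite or the law of $(z_s)_{s\ge0}$ does not depend on $\omega$.
\end{assumption}

This assumption is maintained throughout. It covers every irreducible finite chain, with any ideal score. To see this, represent each state by its unit vector minus the stationary distribution, and work in the span of these points. Every function of the state is then affine, and a constant in the ideal score can be dropped. The assumption also covers diffusions $d\omega=Q\omega\,dt+dW$, where $W$ is a nondegenerate Brownian motion and no eigenvalue of $Q$ has positive real part. Finally, it covers real L\'evy processes with mean zero and finite positive variance.

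Call the state \emph{homoskedastic} if $\Sigma_\omega$ does not depend on $\omega$. Call it \emph{scalar} if, in addition,
\[
n=1,\qquad b=1,\qquad Q=-\kappa\le0,\qquad \Sigma(s)=v(s):=\int_0^s e^{-2\kappa t}\,dt .
\]
Up to units, the scalar case includes the Ornstein--Uhlenbeck process, the symmetric two-state chain, and the L\'evy processes above. We refer to the case $\kappa=0$ as a \emph{random walk}.

\paragraph{Information acquisition and transmission.} At any date in $(0,T)$, $A$ can buy a test that reveals the current state. He also receives free results at the dates of a Poisson process $\Pi$ of rate $\lambda>0$. The state, $\Pi$, and $T$ are independent. He sees at most one result per instant, and he reports it at once or never. Results cannot be forged. $P$ observes neither testing nor whether a reported result was free.

\paragraph{Ex-post payoffs.} Let $N$ be the number of tests bought. $A$ receives $x-cN$, where $c\ge0$. $P$ bears the loss
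\[
(x-b\cdot\omega_T)^2+kN,\qquad k>0 .
\]
If the score and the ideal score were confined to $\{0,1\}$, these would be EM's payoffs up to a constant. Here $x$ can be any real number. $P$ can also remove $A$ from consideration, which we write as $x=-\infty$. Removal only serves to enforce requests and never occurs on the path of play.

\subsection{Mechanisms}

A \emph{mechanism} commits $P$ to messages and to a final score as functions of $A$'s past reports and messages and of time. A \emph{random} mechanism may also use a seed that $A$ does not see, while a \emph{deterministic} one may not. A strategy for $A$ may use his own seed and everything he has observed. As usual in continuous time, we consider strategies that generate a unique measurable path of play. We also require a well-defined expected payoff and $\E N<\infty$.

Let $V^D(c)$ be the infimum of $P$'s expected loss over deterministic mechanisms and best responses to them. Define $V^R(c)$ in the same way over all mechanisms.

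We also consider a principal who knows only that $c$ lies in a set $\mathcal C\subseteq[0,\infty)$ with $\inf\mathcal C=0$. The \emph{worst-case loss} of a mechanism is the supremum of its loss over $c\in\mathcal C$. Ties among best responses are broken in $P$'s favor, and the loss is infinite if there is no best response. Since messages are allowed, a mechanism may try to screen $c$.

\section{Baseline mechanism}

Suppose first that $P$ controls testing and sees every result. A \emph{cycle} runs from one result to the next, and its \emph{age} is the time since it began. Let $\rho$ be exponential with rate $\lambda$. If a test is planned at age $\tau$, the cycle ends at age
\[
\zeta:=\min\{\tau,\rho\},
\]
unless the decision comes first. The expected forecast error and testing cost in a cycle that starts at $\omega$ add up to
\[
C_\omega(\tau):=R_\omega(\tau)+ke^{-(r+\lambda)\tau},\qquad
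R_\omega(\tau):=\int_0^\tau re^{-(r+\lambda)s}\,b^\top\Sigma_\omega(s)b\,ds .
\]
When $\Omega$ is infinite, these quantities do not depend on $\omega$. In that case we take value functions to be constant and use the same plan at every state.

\begin{proposition}[Baseline]\label{p:base}
The baseline loss is $L^B(\omega_0)$, where $L^B$ is the unique solution of
\[
L(\omega)=\inf_{0<\tau<\infty}\big\{C_\omega(\tau)+\E_\omega[e^{-r\zeta}L(\omega_\zeta)]\big\}.
\]
No mechanism and strategy give a smaller loss.
\end{proposition}

The baseline sets the score equal to the forecast, and this invites concealment. In the scalar case, suppose $A$ hides one free result with surprise $z<0$ at age $s$. His expected score rises by $|z|\int_0^{\tau-s}re^{-(r+\lambda+\kappa)t}dt$, which outweighs the added testing cost when $c$ is small.

\section{Optimal mechanisms}

\subsection{Incentive compatibility}

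Put $B:=r\,\mathrm{Id}-Q^\top$ and $f:=rB^{-1}b$. Then $f\cdot\omega$ is the expected ideal score when the current state is $\omega$ and the decision is still to come.

A \emph{plan} at $\omega$ consists of a bounded random deadline $\tau>0$ and a vector weight $q(\tau)$ with $\E_\omega[(q(\tau)\cdot z_\tau)^2]<\infty$. The deadline is drawn independently of everything else. The plan is \emph{deterministic} if $\tau$ is constant. Its weight on a voluntary report at age $s>0$ is\footnote{The expectation converges because $\Sigma_\omega(s)e^{Q^\top(\tau-s)}q(\tau)=\E[z_s\,(q(\tau)\cdot z_\tau)\mid\tau]$ on $\{\tau>s\}$.}
\begin{equation}\label{e:u}
u(s):=\E\big[e^{-B(\tau-s)}q(\tau)\mid\tau>s\big].
\end{equation}

\begin{definition}[Ledger mechanism]
Fix a plan for each state, and start the ledger at $y=0$. At date zero and after every report, $P$ privately draws a deadline from the plan of the state just reported (initially $\omega_0$).
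\begin{enumerate}
\item[(i)] If the age of the last report reaches the deadline, $P$ requests a test. She removes $A$ if he does not report.
\item[(ii)] A report at age $s$, with surprise $z$ relative to the previous report, adds $(g-f)\cdot z$ to $y$. Here $g=q(s)$ if the report was requested and $g=u(s)$ otherwise.
\item[(iii)] If the decision arrives when the last report is $\omega$ and has age $s$, then $x=b\cdot e^{Qs}\omega+y$.
\end{enumerate}
\end{definition}

Call $A$ \emph{honest} if he reports every result and buys a test exactly when asked. The expected squared ledger entry in a cycle is then
\[
I_\omega(\tau,q):=\E_\omega\big[e^{-r\zeta}\big((g-f)\cdot z_\zeta\big)^2\big].
\]

\begin{lemma}[Timing cannot raise the score]\label{l:neutral}
In a ledger mechanism, every strategy that answers all requests gives $\E x=f\cdot\omega_0$. If $A$ is honest, $P$'s loss is the expected sum of $\E C_\omega(\tau)+I_\omega(\tau,q)$ over the cycles that begin before $T$.
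\end{lemma}

So $A$ cares only about how many tests he buys. Reporting a free result restarts the clock, which is to his advantage under the following condition.

\begin{lemma}[Honesty at every cost]\label{l:honest}
Suppose the deadline has the same law at every state, and
\begin{equation}\label{e:aging}
\E[e^{-(r+\lambda)(\tau-s)}\mid\tau>s]>\E[e^{-(r+\lambda)\tau}]
\end{equation}
whenever $s>0$ and $\Pr[\tau>s]>0$. Then honesty is a best response for every $c\ge0$. For $c>0$, every best response is honest almost surely. A constant deadline satisfies \eqref{e:aging}.
\end{lemma}

\subsection{The optimal mechanism}

The best ledger mechanisms are described by
\begin{equation}\label{e:bellman}
L(\omega)=\inf_{(\tau,q)}\Big\{\E C_\omega(\tau)+I_\omega(\tau,q)+\E_\omega[e^{-r\zeta}L(\omega_\zeta)]\Big\}.
\end{equation}
The main result is that, when tests are cheap for $A$, nothing else does better.

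\begin{theorem}[Optimality of ledgers]\label{t:general}
Equation \eqref{e:bellman} has a unique solution $L^R$ when the infimum is over all plans, and a unique solution $L^D$ when it is over deterministic plans. Moreover,
\[
V^R(0)=\lim_{c\downarrow0}V^R(c)=L^R(\omega_0),\qquad
V^D(0)=\lim_{c\downarrow0}V^D(c)=L^D(\omega_0).
\]
At $c=0$, a ledger mechanism whose plans attain (or approach) the infima attains (or approaches) the corresponding value. The limits as $c\downarrow0$ are reached by also adding $c$ to the ledger at each requested report.
\end{theorem}

For the lower bound, note that $A$ can imitate a slightly different stream of free results. He discards some of those he receives and passes off secret tests as free ones. When $c$ is small, a best response leaves him almost no first-order gain from doing so. The proof finds the imitation that is most restrictive for $P$, and shows that guarding against it already costs as much as the ledger does.

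In the homoskedastic case, $P$ does not need to know $c$. Write $I(\tau):=\min_qI(\tau,q)$ for a constant deadline $\tau$. This is a least-squares problem in $n$ variables.

\begin{theorem}[One deadline for all results and all costs]\label{t:robust}
Let the state be homoskedastic. The infimum of the worst-case loss over deterministic mechanisms is
\begin{equation}\label{e:ratio}
L^D=\inf_{0<\tau<\infty}\frac{C(\tau)+I(\tau)}{r\int_0^\tau e^{-(r+\lambda)s}ds}.
\end{equation}
The ratio is the loss, at every $c\ge0$, of the ledger mechanism that uses deadline $\tau$ and the minimizing $q$ after every result. If a finite deadline $\tau^B$ is optimal in the baseline, then for every $c\ge0$
\begin{equation}\label{e:near}
L^B\le V^R(c)\le V^D(c)\le L^D\le\big[1+r\tau^B(e^{\lambda\tau^B}-1)\big]L^B .
\end{equation}
\end{theorem}

Inequality \eqref{e:near} limits what can be gained from knowing $c$, biasing requests, and randomizing, all taken together. For illustration, let the baseline deadline be a week, the mean wait for a decision a year, and the mean wait for a free result a month. The gain is then at most about half a percent of the loss.

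For the scalar case, put $a:=r+\kappa$, $\beta:=r/a$, and $S(s):=e^{\kappa s}v(s)$. Thus $S(s)=\sinh(\kappa s)/\kappa$, or $S(s)=s$ if $\kappa=0$. For a constant deadline $\tau$, define
\[
\alpha(\tau):=\frac{\E[S(\zeta)]}{\E[e^{a\zeta}S(\zeta)]},\qquad
\bar\pi(\tau):=\alpha(\tau)e^{a\tau}-1,
\]
\[
H(\tau):=rv(\tau)\big(1+\beta\bar\pi(\tau)\big)^2+\beta^2\bar\pi(\tau)^2 .
\]

\begin{theorem}[Explicit solution]\label{t:scalar}
In the scalar case, problem \eqref{e:ratio} is solved as follows.
\begin{enumerate}
\item[(i)] Given $\tau$, a report with surprise $z$ at age $s\le\tau$ adds $\beta\,(\alpha(\tau)e^{as}-1)\,z$ to the ledger. Moreover $e^{-a\tau}<\alpha(\tau)<1$.
\item[(ii)] $H$ is strictly increasing, and the optimal deadline $\tau^*$ is the unique solution of
\begin{equation}\label{e:foc}
\int_0^\tau e^{-(r+\lambda)s}\,[H(\tau)-H(s)]\,ds=k .
\end{equation}
If there is no solution, the infimum is approached as $\tau\to\infty$, and we write $\tau^*=\infty$. The baseline deadline $\tau^B$ is found in the same way with $rv$ in place of $H$.
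\item[(iii)] $\tau^*<\tau^B$ unless both are infinite. The deadline $\tau^*$ is finite for every $k$ if and only if $\lambda\ge\kappa$, whereas $\tau^B$ is finite for every $k$ if and only if $\kappa=0$.
\item[(iv)] For random walks, the supremum of $L^D/L^B$ over $(r,\lambda,k)$ is $1+4\sqrt6/9\approx2.089$.
\end{enumerate}
\end{theorem}

By (i), an early report is partly offset in the ledger, so early bad news is cushioned and early good news is discounted. A report at or near the deadline is amplified. An agent who hides bad news expects some of it to surface later, when it will count for more. This gives requests a role beyond updating the forecast, and explains why the deadline is shorter than in the baseline.

\subsection{Should requests be predictable?}

Let $w(s):=S'(s)/S(s)$.

\begin{theorem}[Fixed versus random deadlines]\label{t:random}
Consider the scalar case with $\tau^*<\infty$, and write $\bar\pi=\bar\pi(\tau^*)$.
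\begin{enumerate}
\item[(i)] Suppose that
\begin{equation}\label{e:star}
\bar\pi^2\,\big(r+2w(\tau^*)\big)\,e^{2\kappa\tau^*}+2a\bar\pi\,(e^{2\kappa\tau^*}-1)\le a^2/r .
\end{equation}
Then $L^R=L^D$, and the mechanism of Theorem~\ref{t:scalar} has the least worst-case loss among all mechanisms. Condition \eqref{e:star} holds whenever $(r+\kappa)\tau^*\le1/6$.
\item[(ii)] For a random walk, there is $\bar k=\bar k(r,\lambda)\in(0,\infty)$ such that \eqref{e:star} holds if and only if $k\le\bar k$. If $k>\bar k$, a ledger mechanism with a lottery over two deadlines has the same loss at every $c\ge0$, and that loss is below $L^D$.
\end{enumerate}
\end{theorem}

\section{Discussion}

\paragraph{Biased requests.} Theorem~\ref{t:robust} does not contradict EM. Their principal knows $c$ and has a binary action, so the testing policy is one of her few ways to adjust the agent's continuation value. Here the score can do that work. For a general chain the schedule may still vary with the last result. But \eqref{e:bellman} is unchanged when $(b,q)$ is replaced by $(-b,-q)$. In the limit of Theorem~\ref{t:general}, the same schedules therefore serve whether $A$ wants a high score or a low one.

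\paragraph{Insured tests.} Suppose requested tests are free to $A$, and he pays $c$ only for the others. By Lemma~\ref{l:neutral}, honesty is then a best response in every ledger mechanism at every $c$. This variant coincides with our model at $c=0$. Hence, if $0\in\mathcal C$, the values $L^D(\omega_0)$ and $L^R(\omega_0)$ are its optimal worst-case losses under Assumption~\ref{a:linear} alone.

\paragraph{Limits.} The proofs use quadratic loss, a risk-neutral agent, and an unbounded score. Unboundedness matters most when $k$ is large, since a distant deadline can then carry very large ledger entries. For $k>\bar k$, Theorem~\ref{t:general} characterizes the limiting optimum as $c\downarrow0$, but we have not solved for the best lottery.

\section{Conclusions}

In this model, a principal facing an agent with cheap access to tests needs only a schedule indexed by the last report and a running correction to the score. With a homoskedastic state, one deadline and one correction remove the incentive to time reports, whatever tests cost the agent. The exact optimum at a known positive cost, and the infinite-horizon problem with a binary action, are left open.

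\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ball, I. and J. Knoepfle (2023). Should the timing of inspections be predictable? Working paper.

Ben-Porath, E., E. Dekel and B. Lipman (2023). Mechanism design for acquisition of/stochastic evidence. Working paper.

Br\'emaud, P. (1981). \emph{Point Processes and Queues: Martingale Dynamics}. Springer.

Cetemen, D. and F. Dilm\'e (2026). Dynamic test design. arXiv:2610.31817.

Cetemen, D., Y. Kim, F. Li and C. Taylor (2026). Midterm review. arXiv:2609.07871.

Dye, R. (1985). Disclosure of nonproprietary information. \emph{Journal of Accounting Research} 23.

Espitia, A. and E. Mu\~noz-Rodr\'iguez (2026). When to request evidence? arXiv:2602.13879.

Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39.

Frankel, A. (2014). Aligned delegation. \emph{American Economic Review} 104.

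Gietzmann, M., A. Ostaszewski and M. Schr\"oder (2020). Guiding the guiders: Foundations of a market-driven theory of disclosure. arXiv:2002.04886.

Guo, Y. and J. H\"orner (2020). Dynamic allocation without money. Working paper.

Kolb, A. and B. Zhou (2026). Dynamic disclosure with(out) timestamps. arXiv:2609.25485.

Kremer, I., A. Schreiber and A. Skrzypacz (2024). Disclosing a random walk. \emph{Journal of Finance} 79.

Lipnowski, E. and D. Ravid (2020). Cheap talk with transparent motives. \emph{Econometrica} 88.

Margaria, C. and A. Smolin (2018). Dynamic communication with biased senders. \emph{Games and Economic Behavior} 110.

Sannikov, Y. (2008). A continuous-time version of the principal-agent problem. \emph{Review of Economic Studies} 75.

Schaefer, A. (n.d.). Mitigating information asymmetry in liver allocation. Seminar abstract, HKU Business School.

Varas, F., I. Marinovic and A. Skrzypacz (2020). Random inspections and periodic reviews: Optimal dynamic monitoring. \emph{Review of Economic Studies} 87.
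\par}

\appendix
\section{Omitted Proofs}

We often use the identity $\E[z_{s+t}\mid\text{the path up to }s]=e^{Qt}z_s$, which also holds at stopping times. We drop the subscript $\omega$ when the starting state is fixed.

\subsection{Ledger mechanisms}

\begin{proof}[Proof of Lemma~\ref{l:neutral}]
For each cycle that begins before $T$, define $\xi$ as follows. If the cycle ends with a report, $\xi$ is the ledger entry. If it ends with the decision, at age $T'$, then $\xi=-b\cdot z_{T'}$. Thus $x-b\cdot\omega_T=\sum_j\xi_j$.

Fix a cycle and condition on the history at its start. Let $T'$ be the remaining time to the decision, and continue the surprise process past the end of the cycle. The variable
\[
\Xi:=\one[\tau<T']\,q(\tau)\cdot z_\tau-b\cdot z_{T'}
\]
has mean zero and finite variance, and its law does not depend on $A$'s strategy.

Condition $\Xi$ on the state path and on everything $A$ has seen up to the end of the cycle. If the decision ends the cycle, the result is $-b\cdot z_{T'}$. If a request ends it, the result is $(q(\tau)-f)\cdot z_\tau$. If $A$ volunteers at age $s$, all he knows about $\tau$ and $T'$ is that they exceed $s$, so the result is $(u(s)-f)\cdot z_s$ by \eqref{e:u}. In each case it equals $\xi$.

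The $\xi_j$ are therefore martingale differences with uniformly bounded conditional variances. The expected number of cycles is at most $1+\lambda/r+\E N<\infty$. Hence $\E[x-b\cdot\omega_T]=0$ and $\E(x-b\cdot\omega_T)^2=\sum_j\E\xi_j^2$. Under honesty, the conditional variance of $\xi$ is $\E R(\tau)+I(\tau,q)$, and the cycle ends in a paid test with probability $\E e^{-(r+\lambda)\tau}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:honest}]
A best response answers all requests. By Lemma~\ref{l:neutral}, it remains to minimize $\E N$. Let $\nu(s)$ be the expected number of future paid tests of an honest agent at age $s$. Conditioning on the next event gives
\[
\nu(s)=\frac{\lambda\nu(0)}{r+\lambda}+\Big(1+\frac{r\nu(0)}{r+\lambda}\Big)\E[e^{-(r+\lambda)(\tau-s)}\mid\tau>s].
\]
By \eqref{e:aging}, $\nu(0)<\nu(s)<1+\nu(0)$ for $s>0$.

Consider the number of tests bought by date $t$ plus $\nu(\text{age})\one[t<T]$. This process has zero drift while $A$ is honest. Relative to honest play, hiding a free result at age $s$ adds $\nu(s)-\nu(0)$ to it. An unrequested test adds $1$ if hidden and $1+\nu(0)-\nu(s)$ if reported. So $\E N$ equals $\nu(0)$ plus the expected sum of these terms, each of which is strictly positive.
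\end{proof}

\subsection{The lower bound}

Fix a starting state. A \emph{tilt} is a bounded measurable function $\delta:(0,\infty)\to\R^n$ that vanishes at large ages. By Assumption~\ref{a:linear}(i),
\[
-\lambda\,\E\Big[\int_0^s\delta(t)\cdot z_t\,dt\Bigm|z_s\Big]=p(s)\cdot z_s,\qquad
p(s):=-\lambda\Sigma(s)^{-1}\int_0^se^{Q(s-t)}\Sigma(t)\delta(t)\,dt .
\]
Let $L$ solve either version of \eqref{e:bellman}. For a constant $\tau\in[0,\infty]$, define
\begin{align*}
\Delta&:=\big(p(\zeta)+\one[\rho<\tau]\,\delta(\zeta)\big)\cdot z_\zeta,\\
D(\tau,\delta)&:=-\E\big[e^{-r\zeta}(2\Delta\,f\cdot z_\zeta+\Delta^2)\big],\\
G(\tau,\delta)&:=C(\tau)+D(\tau,\delta)+\E[e^{-r\zeta}L(\omega_\zeta)],
\end{align*}
with $\Delta=0$ if $\tau=0$. By Jensen's inequality, $\E(p(s)\cdot z_s)^2$ is bounded and tends to zero as $s\downarrow0$. It follows that $G$ is continuous in $\tau$ on $[0,\infty]$. It is concave in $\delta$, because $\Delta$ is linear in $\delta$.

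\begin{lemma}[Duality within a cycle]\label{l:dual}
\leavevmode
\begin{enumerate}
\item[(a)] For every plan and every tilt,
\[
I(\tau,q)=\E D(\tau,\delta)+\E\big[e^{-r\zeta}\big((g-f)\cdot z_\zeta-\Delta\big)^2\big].
\]
\item[(b)] Let $\varepsilon>0$. In the random version of \eqref{e:bellman}, one tilt satisfies $G(\tau,\delta)\ge L(\omega)-\varepsilon$ for all $\tau\in[0,\infty]$. In the deterministic version, there are finitely many tilts such that, for each $\tau$, one of them satisfies this inequality.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ have any law $F$ on $(0,\infty]$, and put $\bar F(s):=\Pr[\tau>s]$. Consider variables $Y=g\cdot z_\zeta$, where $g=u(\zeta)$ if $\rho<\tau$ and $g=q(\zeta)$ otherwise. For now $u$ and $q$ are unrelated measurable functions. The variables with $\|Y\|^2:=\E[e^{-r\zeta}Y^2]<\infty$ form a Hilbert space, which contains $f\cdot z_\zeta$ and every $\Delta$.

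Put $\Phi(s):=\E[\one[\zeta>s]e^{-B\zeta}g]$. On $\{\zeta>s\}$ we have $\E[z_sY\mid\tau,\rho]=\Sigma(s)e^{Q^\top(\zeta-s)}g$. So $\Phi(s)$ converges absolutely for $s>0$, and Fubini's theorem gives
\[
\langle Y,\Delta\rangle=\lambda\int_0^\infty\delta(s)^\top\Sigma(s)e^{-Q^\top s}\Big[e^{-\lambda s}\bar F(s)e^{-Bs}u(s)-\Phi(s)\Big]ds .
\]
Hence $Y$ is orthogonal to every $\Delta$ if and only if
\begin{equation}\label{e:orth}
\Phi(s)=e^{-\lambda s}\bar F(s)e^{-Bs}u(s)\quad\text{for almost every }s.
\end{equation}

(a) For a plan, \eqref{e:u} says that $e^{-B\zeta}g$ is the expectation of $e^{-B\tau}q(\tau)$ given $\zeta$ and $\one[\rho<\tau]$. So $\Phi(s)=\E[\one[\zeta>s]e^{-B\tau}q(\tau)]$, which gives \eqref{e:orth}. Now expand $\|Y-f\cdot z_\zeta-\Delta\|^2$ and use $\langle Y,\Delta\rangle=0$.

(b) For a general $F$, let $Y$ be the projection of $f\cdot z_\zeta$ on the orthogonal complement of the linear space of all $\Delta$. Then
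\[
\sup_\delta\int D(\tau,\delta)\,dF=\sup_\delta\big\{-2\langle\Delta,f\cdot z_\zeta\rangle-\|\Delta\|^2\big\}=\|Y-f\cdot z_\zeta\|^2 .
\]
The definition of $\Phi$ and \eqref{e:orth} give $d\Phi=-\lambda\Phi\,ds-e^{-\lambda s}e^{-Bs}q(s)\,dF$. Integrating $e^{\lambda s}\Phi$, we find that for almost all $s<\bar s$,
\[
\bar F(s)e^{-Bs}u(s)=\bar F(\bar s)e^{-B\bar s}u(\bar s)+\int_{(s,\bar s]}e^{-Bt}q(t)\,dF(t).
\]
Take such an $\bar s$ that is not an atom of $F$. Consider the plan with deadline $\min\{\tau,\bar s\}$, weight $q$ before $\bar s$, and weight $u(\bar s)$ at $\bar s$. The display says that its weight on voluntary reports is $u$. Its term $I$ is therefore at most
\[
\|Y-f\cdot z_\zeta\|^2+e^{-(r+\lambda)\bar s}\bar F(\bar s)\,\E\big((u(\bar s)-f)\cdot z_{\bar s}\big)^2 .
\]
The last term is integrable in $\bar s$, because $\|Y-f\cdot z_\zeta\|<\infty$. So it vanishes along a sequence $\bar s\to\infty$. The other terms in \eqref{e:bellman} converge by dominated convergence. We conclude that
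\begin{equation}\label{e:supG}
\sup_\delta\int G(\tau,\delta)\,dF\ge L(\omega).
\end{equation}
Since $G(0,\delta)=k+L(\omega)$, this extends to laws on $[0,\infty]$.

If $F$ is a point mass, the plans just used are deterministic, so \eqref{e:supG} holds in the deterministic version too. Continuity in $\tau$ and compactness of $[0,\infty]$ then give the finite family.

For the random version we use the minimax theorem of Fan (1953). It allows the minimum and supremum to be exchanged for a real function that is convex and continuous on a compact convex set, and concave in a second variable ranging over a convex set. Apply it to $\int G\,dF$, with $F$ ranging over the laws on $[0,\infty]$ in the weak topology. It gives $\sup_\delta\min_\tau G(\tau,\delta)\ge L(\omega)$.
\end{proof}

Now fix any mechanism and strategy with finite loss. Let $t_0=0$, and let $t_1<t_2<\cdots$ be the dates at which $A$ would see a result, reported or not, if the decision had not yet come. These dates now define the cycles. Between them, play is determined by the seeds and by the results seen so far. These data therefore determine a planned waiting time $\tau_j\in(0,\infty]$ for the next paid test, and $t_j-t_{j-1}=\min\{\tau_j,\rho_j\}$, where $\rho_j$ is the wait for the next free result.

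Fix $\varepsilon>0$, and choose a tilt $\delta_j$ for cycle $j$ from Lemma~\ref{l:dual}(b). In the random version, $\delta_j$ depends only on $\omega_{t_{j-1}}$. In the deterministic version it also depends on $\tau_j$, which $A$ can compute because $P$ has no seed. In both versions $A$ knows $\delta_j$, and only finitely many tilts are used. Define
\[
\eta_t:=\delta_j(t-t_{j-1})\cdot\big(\omega_t-e^{Q(t-t_{j-1})}\omega_{t_{j-1}}\big)\quad\text{for }t\in(t_{j-1},t_j],
\]
\[
M:=\int_0^T\eta_t\,(d\Pi_t-\lambda\,dt).
\]

\begin{lemma}[A bound for every outcome]\label{l:outcome}
$P$'s loss is at least
\[
L(\omega_0)+2\E[Mx]-\varepsilon(1+\lambda/r+\E N).
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be generated by the seeds, $T$, $\Pi$, and the results seen before $T$. The score is $\mathcal G$-measurable. Put $\theta:=b\cdot\omega_T$, $m:=\E[\theta\mid\mathcal G]$, and $\hat M:=\E[M\mid\mathcal G]$.

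Given the seeds, $T$, and $\Pi$, each $t_j$ is determined by earlier results. By the strong Markov property, the conditional law of the path in a completed cycle depends only on its length and endpoints. In the last, incomplete cycle, the surprise has conditional mean zero. Hence
\[
\hat M=\sum_{j\ge1}\one[t_j<T]\,\Delta_j ,
\]
where $\Delta_j$ is the variable $\Delta$ for cycle $j$.

The summands are martingale differences with bounded conditional variances. The expected number of cycles is $1+\lambda/r+\E N$, so the sum converges in $L^2$. Let $z^j$ be the surprise at $t_j$. On $\{t_j<T\}$, the expectation of $\theta$ given the history at $t_j$ is $f\cdot\omega_{t_j}$. Also, $\Delta_j$ has mean zero given the past and the length of the cycle. Therefore
\[
\E\hat M^2=\sum_j\E\big[\one[t_j<T]\Delta_j^2\big],\qquad
\E[\hat M\theta]=\sum_j\E\big[\one[t_j<T]\Delta_j\,f\cdot z^j\big].
\]
Since $\E(x-m-\hat M)^2\ge0$,
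\begin{align*}
\E(x-m)^2&\ge2\E[Mx]-2\E[\hat M\theta]-\E\hat M^2\\
&=2\E[Mx]+\sum_j\E\big[\one[t_{j-1}<T]\,D(\tau_j,\delta_j)\big].
\end{align*}
The rest of the loss is
\begin{equation}\label{e:rest}
\E(\theta-m)^2+k\E N=\sum_j\E\big[\one[t_{j-1}<T]\,C(\tau_j)\big].
\end{equation}
Here $C$ and $D$ are evaluated at the starting state $\omega_{t_{j-1}}$. By the choice of $\delta_j$, the $j$th terms of the two sums add up to at least
\[
\E\big[\one[t_{j-1}<T]\,(L(\omega_{t_{j-1}})-\varepsilon)\big]-\E\big[\one[t_j<T]\,L(\omega_{t_j})\big].
\]
The terms in $L$ telescope, since $L$ is bounded and $\Pr[t_j<T]\to0$.
\end{proof}

\begin{lemma}[Best responses]\label{l:br}
Fix the finite set of tilts and a number $\Lambda$. Over all mechanisms and best responses with loss at most $\Lambda$, $\E[Mx]$ tends to zero uniformly as $c\downarrow0$. It equals zero if $c=0$.
\end{lemma}

\begin{proof}
For an integer $K$, put $\eta^K_t:=\eta_t\one[\,|\eta_t|\le K,\ t\le K,\ \Pi_{t-}<K\,]$, and define $M^K$ from $\eta^K$. Then $|M^K|\le(1+\lambda)K^2$.

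Take a real $h$ with $|h|K<1$, and consider the following deviation. $A$ buys secret tests at an independent Poisson rate $\lambda|h|K$. He keeps each secret or free result with probability $(1+h\eta^K_t)/(1+|h|K)$ and discards it otherwise. He runs his original strategy as if the kept results were his free results, and computes $\eta^K$ from this simulated history. The deviation is feasible, because he holds evidence for every kept result and knows $\omega_t$ whenever he must decide whether to keep one.

Given the seeds, $T$, and the whole state path, the kept results arrive with predictable intensity $\lambda(1+h\eta^K_t)$. By the change-of-intensity formula for point processes (Br\'emaud, 1981, Chapter VI), the simulated play has density
\[
Z^h=\exp\Big(-h\lambda\int_0^T\eta^K_t\,dt\Big)\prod_{t<T:\ \Pi_t\ne\Pi_{t-}}(1+h\eta^K_t)
\]
with respect to the original play. The secret tests cost $c\lambda|h|K/r$ in expectation. Optimality of the original strategy gives
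\[
\E[(Z^h-1)(x-cN)]\le c\lambda|h|K/r .
\]
As $h\to0$ from either side, $(Z^h-1)/h\to M^K$ boundedly. Using $\E N\le\Lambda/k$, we obtain
\[
|\E[Mx]|\le c\,\big(\lambda K/r+(1+\lambda)K^2\Lambda/k\big)+\|M-M^K\|_2\,\big(\sqrt\Lambda+\|b\cdot\omega_T\|_2\big).
\]

Finally, $\|M-M^K\|_2^2=\lambda\int_0^\infty e^{-rt}\,\E(\eta_t-\eta_t^K)^2dt$. Given the seeds and the results and their dates before $t$, the variable $\eta_t$ has the law of some $\delta(s)\cdot z_s$. These laws are uniformly square integrable by Assumption~\ref{a:linear}. Also $\Pr[\Pi_t\ge K]\to0$ for each $t$. So $\|M-M^K\|_2\to0$ as $K\to\infty$, uniformly over mechanisms and strategies. Let $c\downarrow0$ and then $K\to\infty$.
\end{proof}

\subsection{The general results}

\begin{proof}[Proof of Theorem~\ref{t:general}]
The argument is the same for both versions. The right side of \eqref{e:bellman} defines a monotone map of $L$ that is $1$-Lipschitz in the supremum norm. It maps zero to a nonnegative function. It maps a large constant to something smaller, as the plan $\tau=1$, $q=f$ shows. Its iterates from zero therefore converge to a solution.

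Let $L$ be any solution, and choose plans within $\varepsilon\in[0,k)$ of the infima. Let $\ell$ be the loss of the resulting ledger mechanism under honesty. Each cycle ends in the decision with probability bounded away from zero, so $N$ has a geometric tail and $\ell$ is finite. Lemma~\ref{l:neutral} and telescoping give
\[
\ell\le L(\omega_0)+\varepsilon(1+\lambda/r+\E N)\le L(\omega_0)+\varepsilon(1+\lambda/r+\ell/k).
\]
Honesty is a best response at $c=0$. So $V(0)\le L(\omega_0)$.

For $c>0$, add $c$ to the ledger at each requested report. Almost surely no free result arrives exactly at a request. A strategy that answers all requests thus earns $f\cdot\omega_0$ minus $c$ times the expected number of unrequested tests, and honesty is again a best response. The score changes by $cN$, which tends to zero in $L^2$. Hence $\limsup_{c\downarrow0}V(c)\le L(\omega_0)$.

For the converse, take $\Lambda=L(\omega_0)+1$. Lemmas~\ref{l:outcome} and~\ref{l:br} show that $V(0)$ and $\liminf_{c\downarrow0}V(c)$ are at least $L(\omega_0)-\varepsilon(1+\lambda/r+\Lambda/k)$ for every $\varepsilon>0$. So every solution equals $V(0)$ at every initial state, which also proves uniqueness.
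\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:base}]
Existence and the upper bound follow as above with $I$ deleted and $x$ equal to the forecast. For any testing rule the loss is at least \eqref{e:rest}. The inequality $C(\tau)+\E[e^{-r\zeta}L(\omega_\zeta)]\ge L(\omega)$ extends to $\tau=\infty$ by continuity. Telescoping shows that \eqref{e:rest} is at least $L(\omega_0)$. Uniqueness follows as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:robust}]
With a homoskedastic state, the iteration above preserves constants. So $L^D$ is constant, and the same plan can be used at every state. Since $1-\E e^{-r\zeta}=r\int_0^\tau e^{-(r+\lambda)s}ds$, Lemma~\ref{l:neutral} shows that the ratio in \eqref{e:ratio} is the loss of that plan under honesty. Theorem~\ref{t:general} then gives \eqref{e:ratio}. The same formula without $I$ gives $L^B$.

By Lemma~\ref{l:honest}, the loss of such a mechanism is the same at every $c$. Conversely, the worst-case loss of any deterministic mechanism is at least $\sup_{c\in\mathcal C}V^D(c)\ge L^D$, by Theorem~\ref{t:general} and $\inf\mathcal C=0$.

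Only the last inequality in \eqref{e:near} remains. Take $q=f$. Then
\[
(f-u(s))\cdot z_s=\E\big[\one[T\le\tau]\,b\cdot z_T\mid z_s,\ T>s\big].
\]
By the Cauchy--Schwarz inequality, the second moment of this variable is at most $r\tau\int_s^\tau re^{-r(t-s)}b^\top\Sigma(t)b\,dt$. Integrating against $\lambda e^{-(r+\lambda)s}ds$ gives
\[
I(\tau)\le r\tau\int_0^\tau re^{-rt}(1-e^{-\lambda t})\,b^\top\Sigma(t)b\,dt\le r\tau(e^{\lambda\tau}-1)R(\tau).
\]
Evaluate \eqref{e:ratio} at $\tau^B$.
\end{proof}

\subsection{The scalar case}

Here $B=a$ and $f=\beta$. We use the identities
\[
S''=\kappa^2S,\qquad v'=e^{-2\kappa s}=(w-\kappa)v,\qquad 1/v=w+\kappa .
\]

\begin{proof}[Proof of Theorem~\ref{t:scalar}]
\emph{Step 1: weights.} A deterministic plan has $g=\beta\alpha e^{a\zeta}$ for some number $\alpha$. Thus
\[
I(\tau)=\beta^2\min_\alpha\E\big[e^{-r\zeta}v(\zeta)(\alpha e^{a\zeta}-1)^2\big].
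\]
The first-order condition is $\E[S(\zeta)(1-\alpha e^{a\zeta})]=0$, which proves (i).

\emph{Step 2: $\bar\pi$ is strictly increasing.} The number $1/(1+\bar\pi(\tau))$ is the mean of $e^{-at}$ under the normalization of the following measure. It has a unit atom at $t=0$ and density $\lambda e^{\lambda t}S(\tau-t)/S(\tau)$ on $(0,\tau)$. Since $S$ is log-concave, this law rises strictly with $\tau$ in the likelihood-ratio order. So $\bar\pi$ is strictly increasing, and it is positive by (i). It follows that $H$ and $H-rv$ are strictly increasing.

As $\tau\to\infty$, the density increases to $\lambda e^{(\lambda-\kappa)t}$. If $\lambda<\kappa$, the total mass stays bounded, and so does $\bar\pi$. If $\lambda\ge\kappa$, the normalized law escapes to infinity and $\bar\pi\to\infty$.

\emph{Step 3: the optimal tilt.} Fix $\tau$ and $\alpha=\alpha(\tau)$. On $[0,\tau]$, let $\chi$ solve
\begin{equation}\label{e:chi}
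\chi'=\lambda\chi+\lambda S\,(1-\alpha e^{as}),\qquad\chi(0)=0 .
\end{equation}
Put $\pi:=\chi/S$ and $d:=1+\pi-\alpha e^{as}$. Then
\begin{equation}\label{e:pi}
\chi'=\lambda Sd,\qquad\pi'=\lambda d-w\pi .
\end{equation}
Solving \eqref{e:chi} gives $e^{-\lambda s}S(s)d(s)=\E[S(\zeta_s)(1-\alpha e^{a\zeta_s})]$, where $\zeta_s:=\min\{s,\rho\}$. So $d(s)=0$ if and only if $\alpha(s)=\alpha$. At any such $s$ we have $\pi(s)=\bar\pi(s)>0$ and $d'(s)=-w\pi-a\alpha e^{as}<0$. Hence $d(\tau)=0$, and $d$, $\chi$, and $\pi$ are positive on $(0,\tau)$.

For $s>\tau$, put $d=0$ and keep $\chi$ constant, so that \eqref{e:pi} holds everywhere. Take the tilt $\delta=-\beta d$. Then $p=\beta\pi$. At deadline $\tau$, the variable $\Delta$ equals the ledger entry in (i). By Lemma~\ref{l:dual}(a), $D(s,\delta)\le I(s)$ for all $s$, with equality at $s=\tau$. Explicitly,
\[
\frac{D(s,\delta)}{\beta^2}=-\int_0^s\lambda e^{-(r+\lambda)t}v\,\big[2(\pi-d)+(\pi-d)^2\big]dt-e^{-(r+\lambda)s}v\,(2\pi+\pi^2).
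\]
Differentiating and using \eqref{e:pi},
\[
e^{(r+\lambda)s}\,\partial_sD/\beta^2=v\,\big[2a\pi+(a+w)\pi^2-\lambda d^2\big]=v\,\big[2a\pi+r\pi^2-\lambda d^2\big]+\pi^2 .
\]
Define $h(s):=rv(1+\beta\pi)^2+\beta^2\pi^2$. Adding the derivative of $R$ gives
\begin{equation}\label{e:deriv}
\partial_s\big[R(s)+D(s,\delta)\big]=e^{-(r+\lambda)s}\big[h(s)-\lambda\beta^2v(s)d(s)^2\big].
\end{equation}
The differentiable functions $I$ and $D(\cdot,\delta)$ touch at $\tau$. So $(R+I)'(\tau)=e^{-(r+\lambda)\tau}H(\tau)$.

\emph{Step 4: the deadline.} Let $\ell(\tau)$ be the ratio in \eqref{e:ratio}. By Step 3 and $I(0+)=0$,
\[
r\ell(\tau)+(r+\lambda)k=\frac{k+\int_0^\tau e^{-(r+\lambda)s}H(s)\,ds}{\int_0^\tau e^{-(r+\lambda)s}ds}.
\]
The derivative has the sign of the left side of \eqref{e:foc} minus $k$. That left side increases strictly from zero, and it is unbounded exactly when $H$ is. The same reasoning applies to the baseline with $rv$ in place of $H$. This proves (ii). Part (iii) follows from Step 2. When $\tau^*$ is finite, we also obtain
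\begin{equation}\label{e:level}
rL^D+(r+\lambda)k=H(\tau^*).
\end{equation}

\emph{Step 5: for $\kappa=0$, $\bar\pi(\tau)/\tau$ is increasing.} Put $\psi(x):=\int_0^1e^{xt}(1-t)\,dt$ and
\[
J(\tau):=\lambda\tau\,\psi((\lambda-r)\tau)=\lambda\int_0^\tau e^{(\lambda-r)t}(1-t/\tau)\,dt ,
\]
which is increasing. By Step 2, $1+\bar\pi=(1+\lambda\tau\psi(\lambda\tau))/(1+J)$. Therefore
\[
\frac{\bar\pi}{\tau}=\frac{J}{1+J}\cdot\frac1\tau\Big(\frac{\psi(\lambda\tau)}{\psi((\lambda-r)\tau)}-1\Big).
\]
It suffices to show that the second factor increases. Let $\mu_\tau$ be the law on $[0,1]$ with density proportional to $e^{(\lambda-r)\tau t}(1-t)$.

If $\lambda\ge r$, the factor is the $\mu_\tau$-mean of $(e^{r\tau t}-1)/\tau$. The integrand increases in $t$ and $\tau$, and $\mu_\tau$ shifts weakly upward with $\tau$.

If $\lambda<r$, write $2\psi(\lambda\tau)=1+\tau U$ and $1/(2\psi((\lambda-r)\tau))=1+\tau W$. The factor is $U+W+\tau UW$. The function $U$ is positive and increasing because $\psi$ is increasing and convex. Integration by parts shows that $W$ is $(r-\lambda)/2$ times the $\mu_\tau$-mean of $1-t$. This increases because $\mu_\tau$ now shifts downward.

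\emph{Step 6: the constant.} For $\kappa=0$, $I'/R'=2\bar\pi+\bar\pi^2+\bar\pi^2/(r\tau)$, which increases by Step 5. Hence $I/R$ increases. Step 1 gives
\[
I(\tau)=\E[e^{-r\zeta}\zeta]-\frac{(\E\zeta)^2}{\E[e^{r\zeta}\zeta]}\ \longrightarrow\ \frac{\lambda}{(r+\lambda)^2}-\frac{\max\{\lambda-r,0\}^2}{\lambda^3}\qquad(\tau\to\infty),
\]
while $R(\tau)\to r/(r+\lambda)^2$. So the limit of $I/R$ is $\lambda/r$ if $\lambda\le r$, and $2(r/\lambda)-(r/\lambda)^3$ otherwise. Its maximum is $4\sqrt6/9$, at $r/\lambda=\sqrt{2/3}$.

Evaluating \eqref{e:ratio} at $\tau^B$ gives $L^D/L^B\le1+4\sqrt6/9$. As $k\to\infty$, both deadlines diverge. Then $L^D\to(1+\lambda/r)(R+I)(\infty)$ and $L^B\to(1+\lambda/r)R(\infty)$, so the bound is sharp.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:random}]
Use the functions and the tilt of Step 3, with $\tau=\tau^*$ and $L=L^D$. Write $G(s):=G(s,\delta)$. Then $G(\tau)=L^D$ and $h(\tau)=H(\tau)$. By \eqref{e:deriv} and \eqref{e:level},
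\begin{equation}\label{e:G}
G'(s)=e^{-(r+\lambda)s}\big[h(s)-h(\tau)-\lambda\beta^2v(s)d(s)^2\big].
\end{equation}

\emph{Step 1: under \eqref{e:star}, $h(s)\ge h(\tau)$ for $s\ge\tau$.} On this range $\chi$ is constant. Since $e^{-2\kappa s}=1-2\kappa v$,
\[
\frac{h}{\beta^2}=\frac{a^2}{r}\,v+2a\chi e^{-\kappa s}+\chi^2\Big(\frac1{v^2}+\frac{r-2\kappa}{v}-2\kappa r\Big).
\]
The last term is convex in $v$, because $2\kappa v<1$. Its slope at $v(\tau)$ is $-\bar\pi^2e^{2\kappa\tau}(r+2w(\tau))$. For the middle term, use
\[
e^{-\kappa\tau}-e^{-\kappa s}\le e^{\kappa\tau}(e^{-2\kappa\tau}-e^{-2\kappa s})=2\kappa e^{\kappa\tau}\big(v(s)-v(\tau)\big)
\]
and $2\kappa e^{\kappa\tau}\chi=\bar\pi(e^{2\kappa\tau}-1)$. Thus $(h(s)-h(\tau))/\beta^2$ is at least $v(s)-v(\tau)$ times the slack in \eqref{e:star}. As $h$ is continuously differentiable, we also get $h'(\tau)\ge0$.

\emph{Step 2: with $\gamma:=-\pi'$, we have $(\gamma/v)'\ge0$ at every $s\in(0,\tau)$ where $\gamma>0$.} Put $\varphi:=\kappa^2\chi-\chi''$. Since $S^2\gamma=S'\chi-S\chi'$, we have $S^2\gamma=\int_0^sS\varphi$. Equation \eqref{e:chi} gives
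\[
\varphi(0)=-\lambda(1-\alpha)<0,\qquad\varphi'=\lambda\varphi+\Gamma,\qquad\Gamma:=\lambda\alpha e^{as}(2aS'+a^2S)>0 .
\]
So if $\gamma(s)>0$, then $\varphi$ changes sign exactly once, at some $s_0<s$.

The function $e^{-\kappa t}\Gamma(t)$ is increasing. Hence, for $t>s_0$,
\[
\varphi(t)=\int_0^{t-s_0}e^{\lambda x}\Gamma(t-x)\,dx\le\Gamma(t)\int_0^te^{(\lambda-\kappa)x}dx ,
\]
and therefore
\[
\frac{\varphi'}{\varphi}\ge\lambda+\frac1{\int_0^te^{(\lambda-\kappa)x}dx}=\kappa+\frac1{\int_0^te^{(\kappa-\lambda)x}dx}\ge\kappa+\frac1{\int_0^te^{2\kappa x}dx}=w(t).
\]
Thus $\varphi/S$ is negative before $s_0$ and nondecreasing after it. It follows that $S^2\gamma\le(\varphi(s)/S(s))\int_0^sS^2$.

Next, $(e^{-\kappa s}S^3)'=S^2(1+2e^{-2\kappa s})$, and the last factor is nonincreasing. So $e^{-\kappa s}S^3\ge(1+2e^{-2\kappa s})\int_0^sS^2$, which says that $S^2/\int_0^sS^2\ge3w-\kappa$. Combining the two bounds,
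\[
\frac{\gamma'}{\gamma}=\frac{S\varphi}{S^2\gamma}-2w\ge\frac{S^2}{\int_0^sS^2}-2w\ge w-\kappa=\frac{v'}{v}.
\]

\emph{Step 3: under \eqref{e:star}, $h(s)\le h(\tau)$ for $s\le\tau$.} Put $X:=\pi+a/r$, so that $h/\beta^2=rvX^2+\pi^2$. Differentiation gives
\[
\frac{h'}{\beta^2}=e^{-2\kappa s}rX^2(1-\Theta),\qquad\Theta:=\frac{2\gamma}{v}\Big(\frac{S^2}{X}+\frac{e^{\kappa s}\chi}{rX^2}\Big).
\]
Where $\gamma\le0$, we have $h'>0$. By Step 2, the set where $\gamma>0$ is an interval ending at $\tau$. On it, $\gamma/v$, $S$, and $\chi$ are nondecreasing and $X$ is decreasing. So $\Theta\le\Theta(\tau)$ there, and $\Theta(\tau)\le1$ because $h'(\tau)\ge0$. Hence $h'\ge0$ on $(0,\tau]$.

\emph{Step 4: part (i).} Recall that $d=0$ after $\tau$. By \eqref{e:G} and Steps 1 and 3, $G\ge L^D$ everywhere. By Lemma~\ref{l:dual}(a), the expression in braces in \eqref{e:bellman} is at least $\E G\ge L^D$ for every plan. So $L^D$ also solves the random version, and $L^R=L^D$ by uniqueness. Theorem~\ref{t:general} then bounds the worst-case loss of every mechanism below by $L^D$.

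If $a\tau\le1/6$, then $\bar\pi\le e^{a\tau}-1\le1.09\,a\tau\le0.182$. Also $w(\tau)\le\kappa+1/\tau\le7/(6\tau)$ and $e^{2\kappa\tau}\le1.4$. The left side of \eqref{e:star} is then at most $0.70a+0.15a$, which is less than $a\le a^2/r$.

\emph{Step 5: part (ii).} For $\kappa=0$, condition \eqref{e:star} reads $\bar\pi^2(1+2/(r\tau^*))\le1$. By Steps 2 and 5 of the previous proof, the left side increases continuously and strictly from $0$ to $\infty$ with $\tau^*$. By \eqref{e:foc}, $\tau^*$ does the same with $k$. This defines $\bar k$.

If $k>\bar k$, then $h'(\tau)=r-\bar\pi^2(r+2/\tau)<0$. Since $d(s)^2=O((\tau-s)^2)$, equation \eqref{e:G} gives $G'>0$ just before $\tau$. Choose $s'\in(\tau/2,\tau)$ with $G(s')<L^D$.

Let the deadline be $s'$ with probability $\varepsilon$ and $\tau$ otherwise, and take $q=1+\pi$ at both dates. The ledger entry equals $\Delta$ at requested reports. At voluntary reports it differs from $\Delta$ by $O(\varepsilon)|z_\zeta|$. By Lemma~\ref{l:dual}(a), the expression in braces in \eqref{e:bellman} equals
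\[
(1-\varepsilon)L^D+\varepsilon G(s')+O(\varepsilon^2),
\]
which is below $L^D$ for small $\varepsilon$. Using this plan in every cycle therefore gives a loss below $L^D$ under honesty.

Finally, the lottery satisfies \eqref{e:aging}. At ages $s<s'$, the left side of \eqref{e:aging} is $e^{(r+\lambda)s}$ times the right side. At later ages, the remaining time is at most $\tau-s'$, which is less than either deadline. By Lemma~\ref{l:honest}, the same loss obtains at every $c\ge0$.
\end{proof}

\end{document}
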